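# Memory thresholds for exact Gaussian equations: a cubic law and a dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-memory recovery of a signal in $\mathbb R^d$, to constant mean-square error, from noiseless Gaussian equations. Computation is unrestricted.

For a random signal with $n_0=\lfloor\rho d\rfloor$ nonzero Gaussian entries and a small fixed error, one pass over $n$ equations requires $\Theta(d^3/(n-n_0))$ bits. This holds from $n=n_0+1$ up to any fixed rate $n/d$ below the threshold of approximate message passing (AMP).

For i.i.d. signals of finite variance, we prove a dichotomy valid for any number of passes. Either one equation determines the signal, or the AMP threshold is sharp: passes times memory is $\Omega(d^2)$ at every fixed rate below it and $O(d\log d)$ at every fixed rate above it. A ball-mass condition on the prior decides which alternative holds.

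**Contents**

1. Introduction
2. Product signals and exact observations
3. Entropy increments and the cubic law
4. Comparison of random projections
5. The likelihood of one block
6. Propagation along the transcript

## 1 Introduction

An exact linear equation can carry infinitely many bits. A generic vector with $n_0$ nonzero entries is determined by $n_0+1$ Gaussian equations, and a binary vector is determined by one. Iterative algorithms with little storage use many more. This paper determines how much of that advantage survives a memory constraint.

We consider two questions. The first concerns the price of approaching the information limit. For sparse Gaussian signals of fixed density and a small fixed error, Theorem 2.2 shows that the one-pass memory requirement is

$$\Theta\!\left(\frac{d^3}{n-n_0}\right)$$

between the information limit and any fixed rate below the AMP threshold. With one spare equation it is cubic, although the answer has only $O(d)$ bits.

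The second question is whether any algorithm with subquadratic passes times memory can beat AMP. For a binary signal with exact labels it can. Theorem 2.3 identifies all i.i.d. priors of finite variance for which this happens. If some power of the prior has a part obeying a power-law bound on balls, the AMP threshold is exact. Otherwise one equation suffices.

### 1.1 Memory bounds, message passing, and earlier methods

Sharan, Sidford, and Valiant [3] proved a memory–sample tradeoff for Gaussian regression with small noise. The projection-moment preprint [1], which is our starting point, and the related paper [2] treat exact labels. For a uniform unit signal, [1] shows that one pass with $M$ bits needs $\Omega(d\log(1/\varepsilon)/(1+M/d^2))$ equations to reach accuracy $\varepsilon$. At constant accuracy this gives no separation from unrestricted memory.

Dagan, Kur, and Shamir [5] proved quadratic space bounds for linear-algebraic problems. Other statistical tradeoffs appear in [6, 7, 8]. To our knowledge, these works give neither a superquadratic bound for constant-accuracy recovery from linear equations nor the AMP threshold.

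The information limit is due to Wu and Verdú [9]. AMP was introduced in [10] and analyzed in [11], and the gap between the two thresholds is described in [12]. Celentano, Montanari, and Wu [13] proved AMP optimal among first-order methods with coordinatewise Lipschitz updates and a fixed number of iterations. For rank-one matrix estimation, optimality among low-degree polynomials is proved in [14, 15]. Our learners may apply arbitrary measurable updates.

Several ingredients are borrowed.

- The expansion of a projection moment into successive affine heights comes from [3, 1]. Lemma 3.1 is an entropy form of the one-block estimate of [1].
- Stopping at the first exceptional state follows Raz [4].
- Monotone increments for fresh equations are used by Reeves and Pfister [21].
- Anticoncentration on large Gaussian sets is central to Chakrabarti and Regev [19].
- The single-coordinate calculation in Section 6 is modeled on the cavity method.

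### 1.2 How the two arguments work

For the cubic law, $n_0$ equations reveal at most about half the entropy of the support. A state of $M$ bits retains only $O(1+M/d^2)$ bits of precision per nonzero coordinate. Concavity of entropy shows that each spare equation adds about that many bits of information on the support.

The dichotomy rests on Theorem 4.1. Random projections of a spread measure are known to resemble Gaussian mixtures [20]. The theorem gives a form of this principle for order $d$ exact rows, with failure probability $e^{-\Omega(d^2)}$: an inequality between Gaussian smoothings of two kernels passes to their projected integrals.

We use it twice, first to replace exact labels by smooth ones and then to bound the curvature of the log-likelihood. Both conclusions hold outside a short list of balls and a negligible set. The curvature bound in turn prevents the signal from entering the list of the next state.

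## 2 Product signals and exact observations

Logarithms are natural, matrix norms are operator norms, and $\phi_v$ is the density of $N(0,v)$. Constants $C,c>0$ may depend on the fixed parameters but not on $d$, which is taken sufficiently large.

### 2.1 The finite-state experiment

A signal $S\in\mathbb R^d$ is observed through $n$ pairs

$$x_a\sim N(0,I_d/d),\qquad y_a=\langle x_a,S\rangle,$$

with features independent of each other and of $S$. A learner reads the list $P$ times and keeps one of $2^M$ states between pairs. A transition is any Borel function of the state, the current pair, the pass and position, and an independent random seed. The output $\hat S$ depends on the final state and the seed. The learner *achieves error $m$* if $\|\hat S-S\|^2\le md$. In lower bounds we fix the seed.

For a law $\mu$ on $\mathbb R$ of finite positive variance, take independent $U\sim\mu$ and $\xi\sim N(0,1)$, and put

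$$\operatorname{mmse}(\gamma)=\mathbb E\big(U-\mathbb E[U\mid\sqrt\gamma\,U+\xi]\big)^2 .$$

This function is continuous and strictly decreasing. For $0<m<\operatorname{Var}\mu$, the AMP threshold is

$$\alpha_{\rm AMP}(m)=\sup\{\gamma\operatorname{mmse}(\gamma):\operatorname{mmse}(\gamma)>m\}.$$

**Definition 2.1.** The law $\mu$ is *diffuse* if there are $n_*\ge1$, $\beta>0$, $C$, and a Borel set $E_*\subset\mathbb R^{n_*}$ of positive $\mu^{\otimes n_*}$-measure such that

$$\mu^{\otimes n_*}(E_*\cap B(z,r))\le Cr^\beta\quad\text{for all } z,r .$$

Every law with a nonzero absolutely continuous part is diffuse.

**Theorem 2.2 (Cubic law).** Fix $\rho\in(0,1)$. Let $S$ have a uniform support of size $n_0=\lfloor\rho d\rfloor$ and independent standard Gaussian entries there. Compute $\alpha_{\rm AMP}$ for $\mu=(1-\rho)\delta_0+\rho N(0,1)$.

For every sufficiently small fixed $m>0$ and every $\alpha\in(\rho,\alpha_{\rm AMP}(m))$, the least memory with which one pass achieves error $m$ with probability at least $2/3$ is

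$$\Theta\big(d^3/(n-n_0)\big),\qquad\text{uniformly for } n_0<n\le\alpha d .$$

The interval for $\alpha$ is nonempty when $m$ is small. Indeed, the law of total variance gives $\operatorname{mmse}(\gamma)\ge\rho/(1+\gamma)+c\gamma^{-3/2}$ for large $\gamma$, the second term coming from observations in $[1,2]$. For $\rho=0.4$, the threshold as $m\downarrow0$ is numerically about $0.59$ [12].

**Theorem 2.3 (Dichotomy).** Let $S\sim\mu^{\otimes d}$, where $\mu$ has finite variance, and fix $0<m<\operatorname{Var}\mu$.

(a) If $\mu$ is not diffuse, one equation and $O(d)$ bits achieve error $m$ with probability tending to one.

(b) If $\mu$ is diffuse and $\alpha<\alpha_{\rm AMP}(m)$, there is $c>0$ such that every learner with $n\le\alpha d$ and $PM\le cd^2$ achieves error $m$ with probability at most $e^{-cd}$.

(c) If $\alpha>\alpha_{\rm AMP}(m)$, then $\lceil\alpha d\rceil$ equations, $O(1)$ passes and $O(d\log d)$ bits achieve error $m$ with probability tending to one.

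We do not know whether the superquadratic bound of Theorem 2.2 extends to several passes.

### 2.2 The three algorithms

*Proof of Theorem 2.3(a).* This is an instance of almost-sure injectivity; compare [17]. Put $\nu=\mu^{\otimes d}$. Each set $\{s:\nu(B(s,r))\le jr^{1/2}\text{ for all }r\}$ satisfies the ball bound of Definition 2.1, so it is null. Almost every point therefore has arbitrarily small balls of mass greater than $r^{1/2}$. By the $5r$-covering lemma, $\nu$ is carried by a $\sigma$-compact set $Z$ with $\mathcal H^1(Z)=0$.

Fix $s\in Z$ and $\varepsilon>0$. The hyperplane $s+x_1^\perp$ meets a ball of radius $r$ at distance at least $\varepsilon$ from $s$ with probability $O_d(r/\varepsilon)$. Hence it almost surely meets $Z$ only at $s$. By the Lusin–Souslin theorem, $S$ is a Borel function of $(x_1,y_1)$ almost surely. Store the nearest point of a $\sqrt{md}$-net of $B(0,C\sqrt d)$. ∎

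*Proof of Theorem 2.3(c).* AMP has the form

$$r^j=y-X\hat s^j+b_jr^{j-1},\qquad \hat s^{j+1}=\eta_j(\hat s^j+X^{\mathsf T}r^j/\alpha),$$

with coordinatewise denoisers $\eta_j$ and scalars $b_j$. For Lipschitz denoisers and fixed $j$, [11, Theorem 1] shows that the errors converge to numbers $e_j$. Here $e_{j+1}$ is the risk of $\eta_j$ in Gaussian noise of variance $e_j/\alpha$.

Smooth bounded approximations of the posterior mean follow the recursion $e_{j+1}=\operatorname{mmse}(\alpha/e_j)$, $e_0=\mathbb EU^2$, arbitrarily closely. This recursion decreases, and it has no fixed point in $[m,\infty)$ because $\alpha>\alpha_{\rm AMP}(m)$. Each iteration takes one pass. Over a fixed number of iterations, $O(\log d)$ bits per coordinate suffice. ∎

*Proof of the upper bound in Theorem 2.2.* Put $t=n-n_0$. Round $\sqrt d\,x_{ai}$ and $y_a$ to multiples of $r$. With probability tending to one, this takes $O(d^2\log(2/r))$ bits and changes $X$ by $O(r)$ in norm, since the rounding errors are independent, centered and bounded.

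Output any $n_0$-sparse vector of norm at most $2\sqrt d$ with rounded residual at most $Cr\sqrt d$. The signal is such a vector. These sparse vectors have an $r\sqrt d$-net of size $2^d(C/r)^{n_0}$. An incorrect output gives a net point $z$ with $\|z-S\|\ge\sqrt{md}/2$ and $\|X(z-S)\|\le Cr\sqrt d$. For each $z$ this has probability at most $(Cr)^n$. The union bound is $C^dr^t$, so $r=e^{-C'd/t}$ suffices. ∎

## 3 Entropy increments and the cubic law

Use the signal of Theorem 2.2, with support $T$, and a one-pass learner. Fix $0<\kappa<\rho/4$ and put $N=\lceil\kappa d\rceil$. Let $A$ be the first $n_0-N$ equations and $W$ the state after them. Given $A$ and $T$, the signal is standard Gaussian on an affine space of dimension $N$. In this section $h$ is differential entropy and $\mathsf h$ is binary entropy.

### 3.1 Precision retained by a state

**Lemma 3.1.** $I(S;W\mid T)\le C_\kappa(d+M/d)$.

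*Proof.* Fix $T$, put $q=\lfloor N/2\rfloor$, and draw $S^1,\dots,S^q$ independently from the law of $S$ given $A$. Let $\mathcal D$ be the relative entropy of their joint law with respect to independent standard Gaussians on $\mathbb R^T$. Superadditivity of relative entropy against a product measure gives

$$q\,I(S;W)\le I(S^1,\dots,S^q;W)+\mathcal D\le M+\mathcal D .$$

Both laws are rotation invariant, so $\mathcal D$ is the relative entropy between their Gram matrices. The reference Gram matrix has the Wishart density $w_{n_0}$, where

$$w_j(\Gamma)\propto(\det\Gamma)^{(j-q-1)/2}e^{-\operatorname{tr}\Gamma/2}.$$

The actual one is $\Gamma+\|z\|^2\mathbf 1\mathbf 1^{\mathsf T}$. Here $z$ is the projection of $S$ onto the observed row space in $\mathbb R^T$, and $\Gamma\sim w_N$ is independent of $\|z\|$.

Condition on $\|z\|$ and use convexity of relative entropy. The added matrix increases the determinant and has expected trace at most $qd$. With Bartlett's decomposition, this gives

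$$\mathcal D\le \frac{qd}2+\operatorname{KL}(w_N\|w_{n_0})=\frac{qd}2+\sum_{j<q}\operatorname{KL}(\chi^2_{N-j}\|\chi^2_{n_0-j})\le C_\kappa qd .$$

The last step uses $\operatorname{KL}(\chi_a^2\|\chi_b^2)\le Cb\log(2b/a)$ for $1\le a\le b$. ∎

### 3.2 Information about the support

*Proof of the lower bound in Theorem 2.2.* Put $t=n-n_0$, and first assume $t\le N$. A Gaussian Gram determinant is a product of independent chi-square variables, and

$$\log j-2/j\le\mathbb E\log\chi_j^2\le\log j .$$

Let $(X,y)$ be the first $n_0$ equations. Given $X$, the covariance of $y$ is at most $XX^{\mathsf T}$. Given $T$ as well, $y$ is Gaussian with covariance $X_TX_T^{\mathsf T}$. Therefore

$$I(T;W)\le I(T;y\mid X)\le\frac12\mathbb E\log\frac{\det XX^{\mathsf T}}{\det X_TX_T^{\mathsf T}}\le\frac12\log\binom d{n_0}+O(\log d).\tag{1}$$

Extend the $N+t$ equations read after $W$ to $n_0$ fresh equations $(X',y')$, and put

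$$H_j=h(y'_1,\dots,y'_j\mid X',W,T).$$

Conditioning on $A$ and using the determinant formula gives $H_N\ge-\frac N2\log(d/N)$. Since $X'_T$ is invertible,

$$H_{n_0}=h(S_T\mid W,T)+\mathbb E\log|\det X'_T|\ge-d-I(S;W\mid T).$$

The fresh equations are exchangeable and conditioning reduces entropy, so $j\mapsto H_j$ is concave. Interpolating between $N$ and $n_0$ and applying Lemma 3.1,

$$H_{N+t}\ge-\tfrac N2\log(d/N)-C_\kappa t(1+M/d^2).$$

Each label has variance at most one. Hence the last $N+t$ equations add at most $\frac{N+t}2\log(2\pi e)-H_{N+t}$ to the information about $T$. With (1),

$$I(T;\hat S)\le\tfrac12\mathsf h(\rho)d+C\kappa\log(2/\kappa)\,d+C_\kappa t(1+M/d^2)+o(d).\tag{2}$$

If the error is at most $m$, the set $\{i:|\hat S_i|>m^{1/3}\}$ differs from $T$ in at most

$$m^{1/3}d+\#\{i\in T:|S_i|\le2m^{1/3}\}$$

places. This is at most $3m^{1/3}d$ with probability $1-o(1)$. Fano's inequality gives

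$$I(T;\hat S)\ge\big(\tfrac23\mathsf h(\rho)-\mathsf h(3m^{1/3})\big)d-o(d).$$

For small $m$ and $\kappa$, comparison with (2) yields $t(1+M/d^2)\ge cd$. Thus $M\ge c'd^3/t$ whenever $t\le c''d$.

For $t>c''d$ we need only $M=\Omega(d^2)$. This follows from Theorem 2.3(b), proved below, because our prior is $\mu^{\otimes d}$ conditioned on an event of probability $\Omega(d^{-1/2})$. ∎

## 4 Comparison of random projections

### 4.1 The comparison theorem

Fix $m_0>0$. For a linear subspace $F$, put

$$\Theta(s,F)=\max\Big\{1,\frac{\sqrt{m_0d}}{\operatorname{dist}(s,F)}\Big\},\qquad 
\mathcal I_q(\nu)=\sup_{\dim F<q}\int\Theta(s,F)^{2q}\,d\nu(s).$$

For kernels $f=(f_1,\dots,f_k)$ and independent rows $x_a\sim N(0,I_d/d)$, write

$$Z(f)=\int\prod_{a\le k}f_a(\langle x_a,s\rangle)\,d\nu(s).$$

**Theorem 4.1 (Projection comparison).** Let $1\le k\le q$, $A\ge2$ and $N=\lceil2A^2\rceil$. Let $\nu$ be a probability measure with $\mathcal I_q(\nu)\le A^k$. Suppose that the Borel functions $f_a,g_a$ satisfy

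$$A^{-1}\le f_a\le A,\qquad g_a\ge A^{-1},\qquad g_a*\phi_{m_0}\le f_a*\phi_{m_0}.$$

Then

$$\mathbb E\big(Z(g)/Z(f)\big)^{q/N}\le(4A^3)^{k^2}.$$

There is no upper bound on $g_a$, so it may approximate a point mass.

*Proof.* For a tuple $s_1,\dots,s_q$, put

$$\Delta=\prod_\ell\Theta\big(s_\ell,\operatorname{span}(s_1,\dots,s_{\ell-1})\big).$$

Integrating in reverse order gives $\nu^{\otimes q}(\Delta^{2q})\le A^{kq}$.

If $h\ge0$ and $h*\phi_{m_0}\le1$, then $h*\phi_v\le\max\{1,\sqrt{m_0/v}\}$ for all $v>0$. Given its predecessors, $\langle x,s_\ell\rangle$ is Gaussian, with variance $d^{-1}$ times the squared distance from $s_\ell$ to the preceding span. Hence

$$\mathbb E_x\prod_\ell h(\langle x,s_\ell\rangle)\le\Delta .\tag{3}$$

Put $f^j=f+\frac jN(g-f)$ and fix $j<N$. Define

$$u_a=f_a^j-\frac1{2A},\qquad h_a=1+\frac{2A}N(g_a-f_a).$$

Then $u_a\ge1/(2A)$, $u_a*\phi_{m_0}\le A$, $h_a\ge0$ and $h_a*\phi_{m_0}\le1$. Moreover,

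$$f_a^j=u_a+\frac1{2A},\qquad f_a^{j+1}=u_a+\frac{h_a}{2A}.$$

Expand both products over rows. This exhibits $Z(f^{j+1})/Z(f^j)$ as a weighted average, over $J\subset\{1,\dots,k\}$, of

$$R_J=\int\prod_{a\in J}h_a(\langle x_a,s\rangle)\,d\nu_J(s),$$

where $\nu_J$ is the probability measure proportional to $\prod_{a\notin J}u_a(\langle x_a,s\rangle)\,\nu(ds)$.

The measure $\nu_J$ is independent of the rows in $J$, so (3) gives $\mathbb ER_J^q\le\mathbb E\,\nu_J^{\otimes q}(\Delta^k)$. Its normalizing constant is at least $(2A)^{-k}$. Applying (3) to $u_a/A$ for the other rows,

$$\mathbb E\,\nu_J^{\otimes q}(\Delta^q)\le(2A^2)^{kq}\nu^{\otimes q}(\Delta^{q+k})\le(2A^3)^{kq}.$$

Jensen's inequality now gives $\mathbb ER_J^q\le(2A^3)^{k^2}$. Sum over the $2^k$ sets $J$, and apply Hölder's inequality to the $N$ successive ratios. ∎

Write $\mathcal R=Z(g)/Z(f)$. For $0<\varepsilon\le1$ and $q\ge C_Ak/\varepsilon$, Markov's inequality gives

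$$\mathbb E\big[\mathcal R\,1\{\mathcal R>e^{\varepsilon k}\}\big]\le e^{-\varepsilon kq/(4N)}.\tag{4}$$

We also use the energy identity; compare [16, Chapter 9]. Let $X$ have rows $x_1,\dots,x_k$. Whenever the right side below is finite, $X_\#\nu$ almost surely has a density $u_X$, and

$$\mathbb E\|u_X\|_2^2=\iint\big(2\pi\|s-s'\|^2/d\big)^{-k/2}\,d\nu\,d\nu.\tag{5}$$

To see this, convolve with $\phi_t^{\otimes k}$, compute the second moment, and let $t\downarrow0$ using Plancherel's theorem.

### 4.2 From ball mass to spread measures

Until Section 6.3, let $\mu$ be diffuse and supported in $[-R,R]$. Put $\mathcal Q=[-R,R]^d$, and fix

$$m_0<m_1<m_2<\operatorname{mmse}(\gamma),\qquad 0<\alpha<\gamma m_0.\tag{6}$$

Divide the coordinates into groups of size $n_*$, and let $\mathsf b(s)$ count the groups lying in $E_*$. For some $b_0>0$, Hoeffding's inequality gives $\mathbb P\{\mathsf b(S)<2b_0d\}\le e^{-cd}$. Put $\Omega=\{s\in\mathcal Q:\mathsf b(s)\ge b_0d\}$. Then

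$$\mu^{\otimes d}\big(\Omega\cap B(z,r\sqrt d)\big)\le C^dr^{\beta b_0d}.\tag{7}$$

Indeed, sum over the choices of $\lceil b_0d\rceil$ groups and bound the indicator of the ball by $e^{d-\|s-z\|^2/r^2}$. Each chosen group contributes at most $Cr^\beta$.

Call a probability measure *spread* if $\mathcal I_q(\nu)\le2$.

**Lemma 4.2.** Given $\eta,H>0$, there is $\theta>0$ such that the following holds with $q=\lfloor\theta d\rfloor$. Every Borel subset of $\Omega$ that carries no spread measure is covered by $e^{\eta d}$ balls of radius $\sqrt{m_1d}$ centered in $\mathcal Q$, together with a set of $\mu^{\otimes d}$-mass at most $e^{-Hd}$.

*Proof.* Repeatedly remove a ball of this radius containing more than an $e^{-\eta d/2}$ fraction of the remaining mass. Centers can be projected onto $\mathcal Q$. If this can be continued, the mass falls to at most $e^{-Hd}$ within $Hde^{\eta d/2}+1\le e^{\eta d}$ steps.

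Otherwise, let $\nu$ be the normalized prior on the remainder. For $0<u\le1$, every ball of radius $u\sqrt{m_1d}$ has $\nu$-mass at most

$$\min\{e^{-\eta d/2},\,e^{Hd}C^du^{\beta b_0d}\}\le(u/2)^{c'd},$$

by a weighted geometric mean, with $c'=c'(\eta,H)>0$. If $\dim F<q$, then $(C/u)^q$ such balls cover the points of $\mathcal Q$ within $u\sqrt{m_0d}$ of $F$. Thus

$$\mathcal I_q(\nu)\le1+\sum_{j\ge0}2^{2q(j+1)}(C2^j)^q2^{-(j+1)c'd}\le2$$

for small $\theta$. This contradicts the hypothesis. ∎

## 5 The likelihood of one block

Divide the stream into $K$ blocks of $k=\lceil\alpha d/K\rceil$ equations, adding unused equations if necessary. From now on $\kappa=k/d$, so $K\kappa\le\gamma m_0$. Fix $\epsilon\in(0,1)$. Constants $C,c$ may depend on $\epsilon$, but not on $K$, $H$ or $\theta$.

Call a block $D=(X,y)$ *regular* if it has the following properties.

1. $\|X_J\|\le2\sqrt\kappa$ for every set $J$ of at most $\kappa^{11/10}d$ columns.
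2. $\sum_i\big|\sum_a(x_{ai}^2-1/d)c_a\big|\le\sqrt\kappa\,k$ for every $c\in[-1,1]^k$.
3. $\|y\|_1\le2Rk$.

For large fixed $K$, a block is regular with probability at least $1-e^{-c_Kd}$. Property 1 fails for a given $J$ with probability at most $e^{-k/8}$, and there are at most $e^{k/16}$ sets $J$. Property 2 follows from Bernstein's inequality and a union bound over $2^{k+d}$ sign patterns. Property 3 is a Gaussian tail bound.

Let $\lambda$ be the law of a Gaussian $X$ with independent labels of density $\frac\epsilon2e^{-\epsilon|y|}$. Put

$$p=\phi_{\epsilon m_0}+\epsilon^2 .$$

The first three derivatives of $\log p$ are bounded. For a Borel set $G$ of regular blocks, define the exact and smoothed likelihoods

$$L_G(s)=\mathbb P\{(X,Xs)\in G\},\qquad 
\tilde L_G(s)=\Big(\frac2\epsilon\Big)^k\int_G\prod_ap(y_a-\langle x_a,s\rangle)\,d\lambda .$$

The set function $G\mapsto\tilde L_G(s)$ has total mass at most $(1+2\epsilon)^k$, and

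$$C^{-k}\lambda(G)\le\tilde L_G(s)\le C^k\lambda(G).\tag{8}$$

The excess curvature is

$$\mathcal K_G(s)=\sum_{i\le d}\big(-\partial_i^2\log\tilde L_G(s)-\kappa/m_0\big)_+ .$$

**Proposition 5.1.** Given $\epsilon$ and $\theta$, for every sufficiently large $K$ there is $\delta>0$ with the following property. If $\lambda(G)\ge e^{-\delta d^2}$ and $\nu$ is a spread measure on $\mathcal Q$, then

$$\int L_G\,d\nu\le e^{(2R+3)\epsilon k}\int\tilde L_G\,d\nu,\tag{9}$$

$$\int\mathcal K_G\,d\nu\le\kappa^{1/5}k.\tag{10}$$

### 5.1 Exact labels

*Proof of (9).* Fix $y$ and $0<t\le\epsilon m_0$. Apply (4), with $\varepsilon=\epsilon$, to

$$f_a=p(y_a-\cdot),\qquad g_a=(1+\epsilon)^{-1}(\phi_t+\epsilon^2)(y_a-\cdot).$$

The smoothing hypothesis holds because $\phi_{m_0+t}\le(1+\epsilon)\phi_{(1+\epsilon)m_0}$, and $A$ does not depend on $t$. Integrate over $\|y\|_1\le2Rk$, a set of volume at most $C^k$, to obtain

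$$\mathbb E_X\int1_G\,\big(X_\#\nu*\phi_t^{\otimes k}\big)(y)\,dy\le e^{(2R+2)\epsilon k}\int\tilde L_G\,d\nu+C^ke^{-ckq}.$$

By (8), the last term is at most $\int\tilde L_G\,d\nu$ when $\delta$ is small.

A spread measure has finite energy in (5), since $\|s-s'\|\ge\operatorname{dist}(s,\mathbb Rs')$. Its projection is therefore almost surely absolutely continuous. The left side consequently tends to $\int L_G\,d\nu$ as $t\downarrow0$. ∎

### 5.2 Curvature

*Proof of (10).* Put $\psi=(\log p)'$ and $\chi=-(\log p)''$. Write $\psi_a,\chi_a$ for their values at $y_a-\langle x_a,s\rangle$. Let $\lambda_s$ be the probability measure on $G$ proportional to $\prod_ap(y_a-\langle x_a,s\rangle)\,\lambda$. Differentiation gives

$$-\partial_i^2\log\tilde L_G(s)=\mathbb E_{\lambda_s}\sum_ax_{ai}^2\chi_a-\operatorname{Var}_{\lambda_s}(X^{\mathsf T}\psi)_i.\tag{11}$$

**Replicas.** Draw $S^1\sim\nu$ and then $D\sim\lambda_{S^1}$. The posterior $\nu_D$ is proportional to $\prod_ap(y_a-\langle x_a,s\rangle)\,\tilde\nu(ds)$, where $\tilde\nu\propto\nu/\tilde L_G$ is a fixed probability measure. By (8), $\tilde\nu\le C^k\nu$.

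Put $r=\lceil\kappa^2d\rceil$, and draw $S^2,\dots,S^r$ independently from $\nu_D$. Take $\delta\le\kappa^3$. The joint law of $D$ and the replicas then has density at most $C^{kr}$ relative to $\lambda\otimes\nu^{\otimes r}$.

**Columns.** Let $V$ be the span of the replicas. Let $\mathcal H$ be generated by $y$, the replicas and $X\Pi_V$, where $\Pi$ denotes orthogonal projection. The vectors $\psi^1,\dots,\psi^r\in\mathbb R^k$ belonging to the replicas are $\mathcal H$-measurable.

Apply Gram–Schmidt to them, with a fixed rule at degenerate steps, to obtain $e_1,\dots,e_r$. Put

$$w_\ell=\langle\psi^\ell,e_\ell\rangle,\qquad \Gamma^\ell=\sqrt d\,\Pi_{V^\perp}X^{\mathsf T}e_\ell .$$

Under the product law, given $\mathcal H$, the $\Gamma^\ell$ are independent standard Gaussians on $V^\perp$. By the chain rule there is an $\ell$ for which, given $\mathcal F=\sigma(\mathcal H,\Gamma^1,\dots,\Gamma^{\ell-1})$, the actual law of $\Gamma^\ell$ has expected relative entropy at most $Ck$ from this Gaussian.

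Talagrand's inequality [18] bounds the squared Wasserstein distance to a standard Gaussian by twice the relative entropy. That squared distance bounds the sum of squared differences of the coordinate standard deviations. Therefore

$$\mathbb E\sum_i\big(1-\operatorname{Var}(\Gamma_i^\ell\mid\mathcal F)\big)_+\le r+C\sqrt{kd}\le C\sqrt\kappa\,d .$$

The vector $X^{\mathsf T}\psi^\ell-w_\ell\Gamma^\ell/\sqrt d$ is $\mathcal F$-measurable, and $w_\ell^2\le Ck$. Also, $D$ has law $\lambda_{S^\ell}$ given $S^\ell$. Apply (11) at $S^\ell$, bound its variance below by conditioning on $\mathcal F$, and use property 2. This yields

$$\int\mathcal K_G\,d\nu\le C\sqrt\kappa\,k+\mathbb E\Big(\sum_a\chi_a^\ell-w_\ell^2-\frac k{m_0}\Big)_+.\tag{12}$$

**Rows.** For real $u$, put $F_u=\chi-(\psi-u)^2-1/m_0$. The expression

$$pF_u=-p''+2up'-(u^2+1/m_0)p$$

is linear in $p$. With $v=(1+\epsilon)m_0$, it follows that

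$$(pF_u)*\phi_{m_0}(z)=\phi_v(z)\Big[\frac1v-\frac1{m_0}-\Big(u+\frac zv\Big)^2\Big]-\epsilon^2\Big(u^2+\frac1{m_0}\Big)\le0 .$$

Put $\zeta=\kappa^{1/4}$, and let $\mathcal U$ be a $\zeta$-net of the range of $\psi$. For $u\in\mathcal U^k$, apply (4) to $\tilde\nu$ and the kernels $p$ and $p(1+\zeta F_{u_a})$, evaluated at $y_a-\cdot$, with $\varepsilon=\zeta^2$. This is allowed once $\theta\ge C\sqrt\kappa$. We obtain

$$\int\prod_a(1+\zeta F_{u_a})\,d\nu_D\le e^{\zeta^2k}\quad\text{for all }u\in\mathcal U^k,$$

outside a set of $\lambda$-measure at most $(C/\zeta)^ke^{-c\zeta^2kq}$.

The law of $D$ is at most $C^ke^{\delta d^2}\lambda$, so this exceptional set has probability $o(1)$ for small $\delta$. Outside it, the inequality $\log(1+\zeta F)\ge\zeta F-C\zeta^2$ gives, for every $u\in\mathcal U^k$,

$$\nu_D\Big\{\sum_aF_{u_a}>C\zeta k\Big\}\le e^{-\zeta^2k}.\tag{13}$$

Condition on $D$ and $S^1,\dots,S^{\ell-1}$. Take a $\zeta\sqrt k$-net of the ball of radius $C\sqrt k$ in $\operatorname{span}(e_1,\dots,e_{\ell-1})$. Clip its coordinates to the range of $\psi$ and round them to $\mathcal U$. This produces at most $(C/\zeta)^r\le e^{\zeta^2k/2}$ vectors $u$, one of which satisfies

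$$\|\psi^\ell-u\|\le|w_\ell|+2\zeta\sqrt k .$$

By (13) and a union bound, the expression inside the positive part in (12) is at most $C\zeta k$ with probability $1-o(1)$. It is always at most $Ck$. Thus (12) is at most $C\kappa^{1/4}k$, which proves (10) for large $K$. ∎

## 6 Propagation along the transcript

### 6.1 A scalar separation lemma

Let $\mu_{h,V}$ be the probability measure proportional to $e^{hu-Vu^2/2}\mu(du)$. We bound its variance below by the mean of a single function.

**Lemma 6.1.** There is a continuous $\Phi$ on $[-R,R]$ such that $\mu(\Phi)>m_2$ and

$$\mu_{h,V}(\Phi)\le\operatorname{Var}\mu_{h,V}\qquad(h\in\mathbb R,\ V\le\gamma).$$

*Proof.* Let $[a,b]$ be the convex hull of the support. The family $\mu_{h,\gamma}$ extends continuously to $h=\pm\infty$ by $\delta_b$ and $\delta_a$. We claim that the functions $h\mapsto\mu_{h,\gamma}(\Phi)$, for continuous $\Phi$, are dense in $C([-\infty,\infty])$.

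Let a finite signed measure $\tau$ annihilate them, and let $z(h)$ be the normalizing constant of $\mu_{h,\gamma}$. Then

$$u\mapsto\int_{\mathbb R}e^{hu}z(h)^{-1}\,\tau(dh)$$

vanishes $\mu$-almost everywhere on $(a,b)$. It is analytic on the strip $a<\Re u<b$, since $z(h)\ge ce^{hu}$ locally uniformly for $u\in(a,b)$.

A diffuse law has uncountable support, so this function is identically zero. Fourier uniqueness gives $\tau|_{\mathbb R}=0$. The two endpoint masses then vanish because $a\ne b$. The Hahn–Banach theorem proves the claim.

Choose $\Phi$ so that $\mu_{h,\gamma}(\Phi)$ approximates $\operatorname{Var}\mu_{h,\gamma}$ uniformly from below. Averaging over $h=\gamma U+\sqrt\gamma\,\xi$ makes $\mu(\Phi)$ arbitrarily close to $\operatorname{mmse}(\gamma)>m_2$.

For $V<\gamma$, a further Gaussian observation of precision $\gamma-V$ writes $\mu_{h,V}$ as a mixture of measures $\mu_{h',\gamma}$. Concavity of variance finishes the proof. ∎

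### 6.2 From curvature to ball mass

Write $\mu(\Phi)=m_2+4a_0$. Call $s\in\mathcal Q$ *typical* if

$$\mathsf b(s)\ge2b_0d\quad\text{and}\quad\sum_i\Phi(s_i)\ge(m_2+3a_0)d .$$

The signal is typical with probability at least $1-e^{-cd}$.

Given sets $G_1,\dots,G_K$ of regular blocks with positive $\lambda$-measure, put $\tilde L=\prod_j\tilde L_{G_j}$. Let $\tilde\mu$ be the probability measure proportional to $\tilde L\mu^{\otimes d}$. By (8),

$$\tilde\mu\le C^d\mu^{\otimes d}.\tag{14}$$

**Proposition 6.2.** There is $c_0>0$, independent of $\epsilon$, such that the following holds once $H$ and $K$ are large in terms of $\epsilon$.

Let $\mathcal C\subset\mathcal Q$ be finite and let $\mu^{\otimes d}(\mathcal N)\le2Ke^{-Hd}$. Suppose that $\mathcal K_{G_j}(s)\le\kappa^{1/5}k$ for all $j$ whenever $s\in\Omega\setminus\mathcal N$ and $\operatorname{dist}(s,\mathcal C)^2>m_1d$. Then, for every $z\in\mathcal Q$,

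$$\tilde\mu\big\{s\text{ typical}:\ \operatorname{dist}(s,\mathcal C)^2>m_2d,\ \|s-z\|^2\le m_2d\big\}\le e^{-c_0d}.$$

Because $c_0$ is independent of $\epsilon$, we will be able to absorb the loss in (9).

*Proof.* In this proof $C_0$ depends only on $R$ and $\Phi$. Put

$$\Psi_0(s)=\sum_i\big[\Phi(s_i)-(s_i-z_i)^2\big],$$

$$\Psi=\Psi_0-\Lambda\big[(m_2d-\operatorname{dist}(\cdot,\mathcal C)^2)_++(2b_0d-\mathsf b)_+\big].$$

Changing one coordinate changes $\Psi$ by at most $C_0(1+\Lambda)$. Let $Q\propto e^{\omega\Psi}\tilde\mu$, with $\Lambda,\omega>0$ to be chosen. We first show that

$$Q(\Psi_0)\le C_0\,\omega(1+\Lambda)d+C_0\,Q\Big(\sum_i\min\{1,(-\partial_i^2\log\tilde L-\gamma)_+\}\Big)+C\kappa^{1/10}d.\tag{15}$$

**Truncating the scores.** Draw $S\sim Q$, and then independent blocks $D_j$ from the laws $\lambda_S$ on $G_j$. Fix $i$. Let $\ell_j(u)$ be $\sum_a\log p(y_a-\langle x_a,s\rangle)$ for block $j$, where $s$ is $S$ with its $i$th coordinate replaced by $u\in[-R,R]$. Property 1 gives

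$$|\ell_j''|\le C\kappa,\qquad |\ell_j'''|\le C\kappa^{3/2}.$$

Put $E_{ij}=\{|\ell_j'(0)|\le\kappa^{2/5}\}$ and $\sigma_{ij}=\ell_j'(S_i)$. The event $E_{ij}$ depends only on $D_j$ and $S_{-i}$, and its failure implies $|\sigma_{ij}|\ge\kappa^{2/5}/2$.

For fixed $j$, property 1 shows that any $\lfloor\kappa^{11/10}d\rfloor$ of the $\sigma_{ij}$ have squares summing to at most $C\kappa^2d$. For small $\kappa$, fewer than this many events can therefore fail. Summing over $j$,

$$\sum_{i,j}1_{E_{ij}^c}\le C\kappa^{1/10}d,\qquad\sum_{i,j}\sigma_{ij}^21_{E_{ij}^c}\le C\kappa d.\tag{16}$$

**One coordinate.** Given $S_{-i}$ and $\bigcap_jE_{ij}$, the law of $S_i$ is proportional to $e^{\omega\Psi+\sum_j\varphi_j}\mu$, where

$$\varphi_j(u)=\log\int_{G_j\cap E_{ij}}e^{\ell_j(u)}\,d\lambda .$$

With expectations taken under the measure defining $\varphi_j(u)$,

$$\varphi_j'''=\mathbb E\ell_j'''+3\operatorname{Cov}(\ell_j',\ell_j'')+\mathbb E(\ell_j'-\mathbb E\ell_j')^3=O(\kappa^{6/5}).$$

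Thus $\sum_j\varphi_j$ is within $C\kappa^{1/5}$ of its quadratic Taylor polynomial at zero. Put $V_i=-\sum_j\varphi_j''(0)$.

Compare the conditional law in total variation with $\mu_{h,\min(V_i,\gamma)}$, where $h=\sum_j\varphi_j'(0)$. By Lemma 6.1, the conditional mean of $\Phi(S_i)-(S_i-z_i)^2$ is at most

$$C_0\,\omega(1+\Lambda)+C_0\min\{1,(V_i-\gamma)_+\}+C\kappa^{1/5}.$$

**Removing the truncation.** Given $S$,

$$-\varphi_j''(S_i)=\mathbb E[-\ell_j''\mid E_{ij}]-\operatorname{Var}(\sigma_{ij}\mid E_{ij}).$$

Removing the conditioning changes the first term by at most $C\kappa\,\mathbb P(E_{ij}^c)$. Centering at $\mathbb E[\sigma_{ij}\mid E_{ij}]$, whose modulus is at most $2\kappa^{2/5}$, gives

$$\operatorname{Var}\sigma_{ij}\le\operatorname{Var}(\sigma_{ij}\mid E_{ij})+25\,\mathbb E\,\sigma_{ij}^21_{E_{ij}^c}.$$

Consequently,

$$V_i\le-\partial_i^2\log\tilde L(S)+C\kappa^{1/5}+C\sum_j\mathbb E[\sigma_{ij}^21_{E_{ij}^c}\mid S].$$

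Summing over $i$ and using (16) proves (15).

**Choosing the tilt.** Take $\Lambda=C_0/\min(m_2-m_1,b_0)$, with $C_0$ as in (15). There are three kinds of points.

- Outside $\Omega$, or within $\sqrt{m_1d}$ of $\mathcal C$, the penalty in $\Psi$ is at least $C_0d$. It absorbs the middle integrand of (15).
- At all other points outside $\mathcal N$, that integrand is at most $C\kappa^{1/5}d$, because $K\kappa/m_0\le\gamma$.
- The set $\mathcal N$ has $Q$-mass $o(1)$ for large $H$, by (14) and $|\Psi|\le C_0(1+\Lambda)d$.

Choose $\omega$ with $C_0\omega(1+\Lambda)\le a_0$. For large $K$ we obtain $Q(\Psi)\le2a_0d$. Nonnegativity of relative entropy gives

$$\log\tilde\mu(e^{\omega\Psi})\le\omega Q(\Psi)\le2\omega a_0d .$$

On the set in the statement, $\Psi\ge3a_0d$. Markov's inequality proves the claim with $c_0=\omega a_0$. ∎

### 6.3 The first captured signal

*Proof of Theorem 2.3(b).* Choose $\gamma$ with $\operatorname{mmse}(\gamma)>m$ and $\gamma\operatorname{mmse}(\gamma)>\alpha$.

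**Reduction to bounded support.** Let $\mu_R$ be $\mu$ conditioned on $[-R,R]$. It is diffuse for large $R$. Posterior means converge pointwise as $R\to\infty$, so Fatou's lemma gives

$$\liminf_{R\to\infty}\operatorname{mmse}_{\mu_R}(\gamma)\ge\operatorname{mmse}_\mu(\gamma).$$

Condition on the positions, values and feature columns of the coordinates outside $[-R,R]$. After rescaling, this gives a learner for $\mu_R$ with the same $P$ and $M$. Except with probability $e^{-cd}$, its dimension is at least $(1-o_R(1))d$. Both strict inequalities persist for large $R$. We may therefore assume bounded support and (6), with $m_0\ge m$.

**Constants.** Decrease $c_0$ so that every ball of radius $\sqrt{m_2d}$ centered in $\mathcal Q$ has prior mass at most $e^{-c_0d}$. This is possible by Hoeffding's inequality, since $m_2<\operatorname{Var}\mu$.

Put $\eta=c_0/4$, and choose $\epsilon$ with $(2R+5)\epsilon\gamma m_0\le c_0/4$. Then choose, in order, $H$ large, $\theta$ from Lemma 4.2, $K$ large, and $\delta$ from Proposition 5.1.

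**The transcript.** Record the state at the end of each block in each pass. This gives $B=PKM$ bits, and we assume $B\le\delta d^2/2$. The inputs producing a given prefix $\pi$ form a product over blocks. Let $G_{j,\pi}$ be the regular part of its $j$th factor, and put

$$L_\pi=\prod_jL_{G_{j,\pi}},\qquad \tilde L_\pi=\prod_j\tilde L_{G_{j,\pi}} .$$

Given $S=s$, the probability that all blocks are regular and produce $\pi$ is $L_\pi(s)$. Prefixes of equal length define disjoint products, so for each length $b$,

$$\sum_{|\pi|=b}\tilde L_\pi(s)\le(1+2\epsilon)^{Kk}.\tag{17}$$

Call $\pi$ *large* if $\lambda(G_{j,\pi})\ge e^{-\delta d^2}$ for all $j$. For large $K$, (5), (7) and Cauchy–Schwarz give

$$\mathbb P\{S\in\Omega,\ D_j\in G\}\le C^d\lambda(G)^{1/2}$$

for every set $G$ of regular blocks. There are at most $2^{B+1}$ prefixes. Except with exponentially small probability, therefore, $S$ is typical, all blocks are regular, and every prefix of the transcript is large.

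**Lists.** For a large $\pi$ and each $G=G_{j,\pi}$, consider the two sets

$$\Omega\cap\{L_G>e^{(2R+3)\epsilon k}\tilde L_G\},\qquad\Omega\cap\{\mathcal K_G>\kappa^{1/5}k\}.$$

By Proposition 5.1, neither carries a spread measure. Lemma 4.2 covers all $2K$ sets by balls centered at a list $\mathcal C_\pi$ of size at most $2Ke^{\eta d}$, together with a set $\mathcal N_\pi$ of prior mass at most $2Ke^{-Hd}$. When $\pi$ is a complete transcript, add its output, projected onto $\mathcal Q$, to the list.

Say that $\pi$ *captures* $s$ if $s\in\mathcal N_\pi$ or $\operatorname{dist}(s,\mathcal C_\pi)^2\le m_2d$. Outside the exceptional event above, success implies that some prefix captures $S$. The empty prefix does so with exponentially small probability.

Suppose that a one-bit extension $\pi'$ of $\pi$ is the first prefix to capture a typical $s$. Since $\pi$ does not capture $s$,

$$L_{\pi'}(s)\le L_\pi(s)\le e^{(2R+3)\epsilon Kk}\tilde L_\pi(s).$$

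Apply Proposition 6.2 at $\pi$ to every $z\in\mathcal C_{\pi'}$, and apply (14) to $\mathcal N_{\pi'}$. Under the probability measure proportional to $\tilde L_\pi\mu^{\otimes d}$, the set of such $s$ has mass at most

$$(2Ke^{\eta d}+1)e^{-c_0d}+2KC^de^{-Hd}\le4Ke^{-3c_0d/4}.$$

Sum over $\pi$ using (17), over its two extensions, and over the $B$ lengths. The probability of a first capture after the empty prefix is at most

$$8KB\,e^{(2R+5)\epsilon Kk}e^{-3c_0d/4}\le8KB\,e^{-c_0d/2}.$$

This is exponentially small. It proves Theorem 2.3(b), and with it the remaining range of Theorem 2.2. ∎
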